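\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Fn}{\mathsf{F}_n}
\newcommand{\SROIQ}{\ensuremath{\mathcal{SROIQ}}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\facts}{\operatorname{facts}}
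\newcommand{\id}{\operatorname{id}}
\newcommand{\up}{{\uparrow}}

\title{Sound and Complete Knowledge Base Embeddings:\\
A Size Dichotomy for $\mathcal{SROIQ}$ and for Frontier-Guarded Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An embedding method is sound and complete if it has models for exactly the satisfiable knowledge bases. We ask how large the embeddings of such a method must be, whatever its geometry, when the ontology is fixed and the data consists of unary and binary facts about $n$ individuals. We prove a decidable dichotomy for ontologies in \SROIQ, the logic underlying OWL~2~DL, and for frontier-guarded disjunctive rules without equality and constants. If the ontology simulates role disjointness in a precise sense, every sound and complete method needs $\Omega(n^2)$ bits in the worst case, like a table of all facts. Otherwise, a dimension independent of $n$ suffices, with piecewise linear (possibly non-convex) regions constructed before the data is seen. For rules, the dimension is three and the regions form classical models of the ontology. The dichotomy fails if the two languages are combined: with functional roles and one constraint, the optimal size can be $\Theta(n^\rho)$ for any rational $1<\rho<2$.
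\end{abstract}

\section{Introduction}

Knowledge base (KB) embeddings represent individuals by short vectors and concepts and roles by regions. They are meant to predict facts missing from an ABox while respecting an ontology \citep{GS18,ELEm,BoxE,BoxEL,ExpressivE,Box2EL}. Can the vectors stay short if the ontology is really to be respected? For which ontologies is this possible? When it is not, is the shape of the regions to blame, or the ontology itself?

\citet{Bourgaux} give a framework in which these questions can be asked of all methods at once. Its basic requirements are \emph{soundness} and \emph{completeness}: a KB should have an embedding model if and only if it has a classical one. They show that none of the seven implemented methods they examine is complete, and they single out role disjointness in the presence of facts as a main difficulty. Each of their counterexamples concerns a particular geometry, so a better geometry might avoid it. Positive results are known for quasi-chained rules \citep{GS18}, normalized $\mathcal{ELH}$ \citep{Lacerda} and DL-Lite$^{\mathcal H}$ \citep{BoxLitE}. These constructions have convex regions and can reproduce the entailed facts exactly, but their dimension grows with the number of individuals.

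We determine, ontology by ontology, when soundness and completeness force such growth. We consider \SROIQ{} and frontier-guarded disjunctive rules without equality and constants, with unary and binary facts as data. In both languages the only obstacle is a \emph{disjointness gadget}. This is a finite ABox that offers two incompatible ways of linking two groups of individuals, where the choice can be made independently for many copies of the groups.
\begin{itemize}
\item If the ontology has a gadget, every sound and complete method needs $\Omega(n^2)$ bits for $n$ individuals in the worst case. With real parameters and polynomially many tests of bounded degree, it needs $\Omega(n^2/\log n)$ parameters (Propositions~\ref{prop:cost} and~\ref{prop:gadget}).
\item If a rule ontology has no gadget, every consistent ABox can be placed in one of finitely many fixed piecewise linear models in $\RR^3$ (Theorem~\ref{thm:rules}). For connected rules, one model is enough. This gives a sound and complete method that is guaranteed to be weakly ABox-faithful, and strongly TBox-faithful for any given finite language of such rules (Theorem~\ref{thm:faithful}). This is the combination of properties that \citet{Bourgaux} recommend.
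\item If a \SROIQ{} ontology has no gadget, fixed regions in a dimension independent of the data suffice (Theorem~\ref{thm:sroiq}).
\item In both languages, the existence of a gadget is decidable. In their union, every rational exponent between $1$ and $2$ occurs as the optimal size (Theorem~\ref{thm:between}).
\end{itemize}
The lower bound is a counting argument. Our main contribution is the converse, that the absence of a gadget always yields small embeddings. All bounds are for a fixed ontology. The regions that we build need not be convex and can have very many pieces.

We use several known ideas. The counting argument generalizes a folklore construction of many maximal triangle-free graphs \citep[see][]{Balogh}. For $\mathcal{ALC}$ and some extensions, \citet{Bienvenu} describe the consistent ABoxes by homomorphisms into finite templates, which gives small embeddings in those cases. Finite templates do not exist in general for our languages, even without gadgets (Example~\ref{ex:order}). For the logics MMSNP and GMSNP, which are close to our rules, they exist for inputs without short cycles \citep{FV,GP}. Our Lemma~\ref{lem:unwind} is a variant of this fact that tolerates some short cycles, which is what allows us to reach dense data. For \SROIQ{} we combine the separate treatment of rare types, familiar from two-variable logic \citep{GOR}, with the adjacency labels of \citet{KNR}.

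Section~\ref{sec:basic} fixes the definitions. Section~\ref{sec:cost} introduces the cost of an ontology, gadgets, and two properties expressing independence from the data. Section~\ref{sec:dich} states the dichotomies and their limits. Section~\ref{sec:lang} applies them to languages from the embedding literature, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Basic Definitions}\label{sec:basic}

\subsection{Knowledge Bases}

\paragraph{Data.} We fix a finite set $\Sigma$ of concept and role names. A \emph{fact} has the form $A(a)$ or $r(a,b)$, with $A,r\in\Sigma$ and individual names $a,b$. A \emph{$\Sigma$-role} is a role name of $\Sigma$ or its inverse, and $r^-(a,b)$ stands for $r(b,a)$. An \emph{ABox} is a finite set of facts. We write $\Fn$ for the set of all facts about the individuals $a_1,\dots,a_n$.

An \emph{ontology} $\T$ is a finite set of axioms, which may also use symbols outside $\Sigma$. We always assume that $\T$ is satisfiable. An ABox $\A$ is \emph{consistent} if the KB $\T\cup\A$ has a classical model. We do not make the unique name assumption. All notions below are relative to $\Sigma$, and asymptotic constants may depend on $\T$ and $\Sigma$.

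\paragraph{Description logic.} \SROIQ{} \citep{HKS} has Boolean concept constructors, existential, universal and number restrictions, nominals, self restrictions, inverse roles and the universal role. Its role axioms include inclusions, compositions, asymmetry and disjointness, which we write $R\sqsubseteq\neg S$. The usual regularity and simplicity conditions apply.

\paragraph{Rules.} By a \emph{rule} we mean a frontier-guarded disjunctive existential rule
\[
\forall\bar x\,\bigl(B\to \exists\bar y_1H_1\vee\dots\vee\exists\bar y_sH_s\bigr).
\]
The body $B$ and the $H_i$ are non-empty conjunctions of atoms without equality and constants. Some atom of $B$, the \emph{guard}, contains all variables shared by body and head. Predicates may have any positive arity, and the atom $\top(x)$ is always true. If $s=0$, the head is $\bot$ and the rule is a \emph{constraint}; its body is then unrestricted. A rule is \emph{connected} if $B$ and each $B\wedge H_i$ are connected through shared variables.

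Connected rules express $\mathcal{ALCHI}$ in normal form. They also express the patterns of symmetry, inversion, hierarchy, intersection, mutual exclusion and asymmetry.

\subsection{Embedding Methods}

We follow \citet{Bourgaux}. An \emph{embedding method} $M$ is an algorithm that turns KBs into embeddings. Its semantics specifies which facts and axioms $\alpha$ hold in an embedding $E$, written $E\models_M\alpha$. Nothing is assumed about how this is determined. An embedding generated by $M$ is an \emph{$M$-model} of each KB whose members all hold in it. For an embedding of $a_1,\dots,a_n$, let $\facts(E)=\{\alpha\in\Fn\mid E\models_M\alpha\}$.

\begin{definition}[Soundness and completeness]
$M$ is \emph{sound and complete for $\T$} if, for all $n$ and $\A\subseteq\Fn$, the KB $\T\cup\A$ has an $M$-model that embeds $a_1,\dots,a_n$ exactly when $\A$ is consistent.
\end{definition}

Let $E$ be an $M$-model of a satisfiable KB, and fix a language of axioms. Then $E$ is \emph{KB-entailed} if it satisfies all facts and axioms that the KB entails. It is \emph{weakly KB-faithful} if each fact or axiom it satisfies is consistent with the KB, and \emph{weakly ABox-faithful} if this holds for facts. It is \emph{strongly TBox-faithful} if the KB entails each axiom it satisfies. A method \emph{guarantees} a property if it returns an $M$-model with that property on every satisfiable input.

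\section{The Cost of Soundness and Completeness}\label{sec:cost}

\subsection{Cost}

A sound method may add facts to an ABox, so one embedding can serve many ABoxes. This is the source of both compression and prediction. Its limit is set by the ABoxes to which nothing can be added.

\begin{definition}[Cost]
$\cost_\T(n)$ is the binary logarithm of the number of inclusion-maximal consistent subsets of $\Fn$.
\end{definition}

\begin{proposition}\label{prop:cost}
Let $M$ be sound and complete for $\T$, and consider its embeddings $E$ of $n$ individuals.
\begin{enumerate}
\item If $\facts(E)$ is determined by $b$ bits, then $b\ge\cost_\T(n)$. If consistency is decidable, some sound and complete method uses $\lceil\cost_\T(n)\rceil$ bits.
\item If $E$ has $p$ real parameters, and $\facts(E)$ is determined by the signs of $N\ge1$ fixed polynomials of degree at most $\delta\ge1$ in them, then $p\ge\cost_\T(n)/\log_2(8e\delta N)$.
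\end{enumerate}
\end{proposition}

The bits and parameters include those that describe the regions. Methods based on balls, boxes or parallelograms in dimension $d$ typically have $O(nd)$ parameters and decide each fact by $O(d)$ tests of bounded degree. For such a method, quadratic cost forces $d=\Omega(n/\log n)$.

\subsection{Disjointness Gadgets}

Let $\G$ be an ABox whose individuals do not occur in $\T$ and are partitioned into $X$ and $Y$. Let $\Rc_0,\Rc_1\subseteq\G$ be disjoint sets of role facts, each of which has one individual in $X$ and one in $Y$. For a matrix $\mu\in\{0,1\}^{m\times m}$, put
\[
\G[\mu]=\bigcup_{1\le i,j\le m}(\G\setminus\Rc_{\mu(i,j)})^{i,j},
\]
where the superscript replaces each $x\in X$ by a fresh name $x_i$ and each $y\in Y$ by a fresh name $y_j$.

\begin{definition}[Disjointness gadget]
$(\G,X,Y,\Rc_0,\Rc_1)$ is a \emph{(disjointness) gadget} for $\T$ if $\G$ is inconsistent and $\G[\mu]$ is consistent for all $m$ and $\mu$. It is \emph{basic} if $\G=\{R(a,b),S(a,b)\}$ for $\Sigma$-roles $R,S$, with $X=\{a\}$, $Y=\{b\}$, $\Rc_0=\{R(a,b)\}$ and $\Rc_1=\{S(a,b)\}$.
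\end{definition}

Thus $\Rc_0$ and $\Rc_1$ behave like two disjoint roles between copies of $X$ and copies of $Y$.

\begin{proposition}\label{prop:gadget}
If $\T$ has a gadget, then $\cost_\T(n)=\Theta(n^2)$.
\end{proposition}

\begin{example}\label{ex:gadgets}
The ontologies $\{r\sqsubseteq\neg s\}$ and $\{r\sqsubseteq\neg r^-\}$ have basic gadgets. The constraint $r(x,y)\wedge r(y,z)\wedge r(z,x)\to\bot$ has the gadget $\G=\{r(a,b),r(b,c),r(c,a)\}$ with $X=\{a\}$, $\Rc_0=\{r(a,b)\}$ and $\Rc_1=\{r(c,a)\}$. Indeed, a directed triangle in $\G[\mu]$ would need both $r(a_i,b_j)$ and $r(c_j,a_i)$.
\end{example}

\subsection{Embeddings with Fixed Regions}

A region is \emph{semilinear} if it is a Boolean combination of finitely many half-spaces with rational coefficients. A \emph{scheme} $\Sc$ of dimension $d$ assigns a semilinear region of $\RR^{\ell d}$ to each predicate of arity $\ell$, and $\RR^d$ to $\top$. It is thus a classical interpretation with domain $\RR^d$. A \emph{placement} $\eta$ maps $a_1,\dots,a_n$ to $\RR^d$. The pair $(\Sc,\eta)$ is an embedding, in which $r(a,b)$ holds if the concatenation of $\eta(a)$ and $\eta(b)$ lies in the region of $r$, and likewise for $A(a)$.

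\begin{property}[Constant dimension]\label{pr:dim}
$\T$ has \emph{constant dimension} if there are a scheme $\Sc$ and a number $c$ such that, for all $n$ and all consistent $\A\subseteq\Fn$, there is a placement $\eta$ with coordinates in $\{0,\dots,n+c\}$ for which $\facts(\Sc,\eta)$ is consistent and contains $\A$.
\end{property}

If consistency is decidable, this gives a sound and complete method. It searches for such a placement (for the empty ABox, if the input is inconsistent) and counts the axioms of $\T$ as true in the result. Here the choice of vectors enforces the ontology. In the next property, the regions enforce it for every choice of vectors.

\begin{property}[Fixed models]\label{pr:models}
$\T$ has \emph{fixed models in dimension $d$} if there are finitely many schemes of dimension $d$, each a classical model of $\T$, such that every consistent ABox holds under some placement in one of them.
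\end{property}

\begin{example}\label{ex:order}
Let $\T$ consist of $r(x,y)\to s(x,y)\vee s(y,x)$ and $s\sqsubseteq\neg s^-$, with $\Sigma=\{r\}$. An ABox is consistent iff it has no fact $r(a,a)$. Interpreting $r$ as $\neq$ and $s$ as $<$ on $\RR$ gives a fixed model. No finite model accommodates all consistent ABoxes. For $\Sigma=\{r,s\}$, the same ontology has a basic gadget.
\end{example}

\section{Dichotomies}\label{sec:dich}

\subsection{Frontier-Guarded Rules}

\begin{theorem}\label{thm:rules}
For a finite satisfiable set $\T$ of frontier-guarded disjunctive rules without equality and constants, the following are equivalent.
\begin{enumerate}
\item $\T$ has no disjointness gadget.
\item $\cost_\T(n)=O(n)$.
\item $\T$ has fixed models in dimension $3$.
\item $\T$ has fixed models in some dimension.
\end{enumerate}
If they fail, then $\cost_\T(n)=\Theta(n^2)$. One can decide from $\T$ and $\Sigma$ whether they hold, and if so compute the fixed models.
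\end{theorem}

The proof gives each individual one of finitely many types and adds all role facts that the types permit. If this never causes an inconsistency, Ramsey's theorem and the finite model property turn the saturated data into models in $\RR^3$. Otherwise the inconsistency is due to short cycles. We rule these out one kind at a time, and the step at which the last inconsistent ABox disappears provides a gadget.

For connected rules we also obtain faithfulness.

\begin{theorem}\label{thm:faithful}
Let $\T$ be a finite satisfiable set of connected rules without a gadget, and let $\Lc$ be a finite language of connected rules. There is a single scheme $\Sc$ of dimension $3$ such that $\Sc\models\T$, every consistent ABox holds under some placement in $\Sc$, and $\Sc\models\alpha$ iff $\T\models\alpha$ for all $\alpha\in\Lc$.

Hence there is a method that only chooses a placement in $\Sc$, is sound and complete for $\T$, and is guaranteed to be KB-entailed, weakly KB-faithful and strongly TBox-faithful for $\Lc$.
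\end{theorem}

\subsection{The Description Logic \SROIQ}

In \SROIQ, role disjointness cannot hide in a larger pattern as it does in the triangle of Example~\ref{ex:gadgets}.

\begin{theorem}\label{thm:sroiq}
For a satisfiable \SROIQ{} ontology $\T$, the following are equivalent.
\begin{enumerate}
\item $\T$ has no disjointness gadget.
\item $\T$ has no basic disjointness gadget.
\item $\T$ has constant dimension.
\item $\cost_\T(n)=O(n\log n)$.
\end{enumerate}
If they fail, then $\cost_\T(n)=\Theta(n^2)$. One can decide from $\T$ and $\Sigma$ whether they hold. They hold whenever $\T$ has no role disjointness or asymmetry axiom.
\end{theorem}

A disjointness axiom need not be expensive.

\begin{example}
Let $\T=\{r\sqsubseteq\neg s,\ \top\sqsubseteq{\le}1\,r.\top\}$. Up to symmetry, the only candidate for a basic gadget is $\{r(a,b),s(a,b)\}$. It fails because $\{r(a_1,b_1),r(a_1,b_2),r(a_2,b_1),s(a_2,b_2)\}$ is inconsistent. So $\T$ has constant dimension.
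\end{example}

Example~\ref{ex:fun} shows that Property~\ref{pr:models} cannot replace Property~\ref{pr:dim} in Theorem~\ref{thm:sroiq}.

\begin{example}\label{ex:fun}
Let $\T$ say that $f$ and $g$ are functional and that $A\sqcap B\sqsubseteq\bot$. It has no gadget. In a scheme that satisfies $\T$, the roles $f$ and $g$ are piecewise affine partial maps. The sets $\{x\mid w(x)\text{ is defined and lies in }A\}$, for $w\in\{f,g\}^\ell$, are therefore Boolean combinations of $2^{O(\ell)}$ half-spaces in total. In a fixed dimension, points have only $2^{O(\ell)}$ patterns of membership in these sets. But the binary trees of depth $\ell$ with leaves labelled $A$ or $B$ are consistent ABoxes, and their roots need $2^{2^\ell}$ patterns. So $\T$ has no fixed models.
\end{example}

\subsection{Limits of the Dichotomies}

Functionality axioms belong to \SROIQ{} and constraints are rules. Together they fill the gap.

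\begin{theorem}\label{thm:between}
For every rational $\rho$ with $1<\rho<2$, there is an ontology $\T$ consisting of functionality axioms and one constraint, with all its symbols in $\Sigma$, such that $\cost_\T(n)=\Theta(n^\rho)$.
\end{theorem}

The last claim of Theorem~\ref{thm:sroiq} also depends on the regularity of role compositions.

\begin{example}\label{ex:el}
Let $\T=\{r\circ s\sqsubseteq w,\ u\circ w\sqsubseteq w',\ w'\circ v\sqsubseteq w,\ \exists w.B\sqsubseteq C,\ A\sqcap C\sqsubseteq\bot\}$. An ABox over $A,B,r,s,u,v$ is inconsistent iff it has a path labelled $u^irsv^i$ from an instance of $A$ to an instance of $B$. Take the facts $A(x_0)$, $B(y_0)$, $u(x_{i-1},x_i)$ and $v(y_i,y_{i-1})$ for $1\le i\le m$. For all $1\le i,j\le m$, add exactly one of $r(x_i,z_j)$ and $s(z_j,y_i)$. Each of these $2^{m^2}$ ABoxes is consistent, and the union of any two is not. Hence $\cost_\T(n)=\Theta(n^2)$.
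\end{example}

\section{Cost of Selected Languages}\label{sec:lang}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Language & Cost of an ontology & If there is no gadget\\
\midrule
$\mathcal{ELHI}_\bot$, $\mathcal{ALC}$, DL-Lite$^{\mathcal H}$ (normal form) & $O(n)$ & one fixed model in $\RR^3$\\
$\mathcal{ELO}_\bot$ & $O(n\log n)$ & constant dimension\\
Patterns without composition & $O(n)$ or $\Theta(n^2)$ & one fixed model in $\RR^3$\\
Frontier-guarded rules & $O(n)$ or $\Theta(n^2)$ & fixed models in $\RR^3$\\
\SROIQ & $O(n\log n)$ or $\Theta(n^2)$ & constant dimension\\
\midrule
$\mathcal{ELHO}(\circ)_\bot$, unrestricted composition & $\Theta(n^2)$ occurs & \\
Functionality and constraints & $\Theta(n^\rho)$ occurs, $\rho\in\mathbb{Q}\cap(1,2)$ & \\
\bottomrule
\end{tabular}
\caption{Bits needed by an optimal sound and complete method for a fixed ontology.}
\label{tab}
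\end{table}

Table~\ref{tab} collects the consequences. The languages of its first two rows are fragments of \SROIQ{} without role disjointness, so they have no gadgets by Theorem~\ref{thm:sroiq}. Those of the first and third rows consist of connected rules, so Theorems~\ref{thm:rules} and~\ref{thm:faithful} apply. The last two rows are Example~\ref{ex:el} and Theorem~\ref{thm:between}.

The table separates two kinds of incompleteness among those found by \citet{Bourgaux}. ELEm \citep{ELEm} and BoxEL \citep{BoxEL} target $\mathcal{ELO}_\bot$, for which other regions give soundness and completeness in a dimension independent of the data. BoxE \citep{BoxE} and ExpressivE \citep{ExpressivE} allow mutual exclusion, while EmEL$^{++}$ \citep{EmEL} and Box$^2$EL \citep{Box2EL} allow unrestricted composition. Any sound and complete replacement for one of these four, with $O(nd)$ parameters and polynomially many tests of bounded degree, needs dimension $d=\Omega(n/\log n)$ on some fixed ontology.

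\section{Conclusion and Perspectives}\label{sec:concl}

For \SROIQ{} and for frontier-guarded rules, a simulated role disjointness is the only reason why a sound and complete method must use longer vectors on larger data. When it is present, no choice of geometry saves more than a constant factor of the bits needed to store all facts.

Three questions remain. Our upper bounds do not control the dependence on the ontology or the effort of finding a placement, and a practical method must address both. Our lower bounds use dense ABoxes, so a classification for sparse data would be a natural complement. Finally, we do not cover facts of higher arity, or disjointness of transitive roles.

\appendix

\section{Proofs for Section~\ref{sec:cost}}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Let $\A$ be a maximal consistent subset of $\Fn$. By completeness, $\T\cup\A$ has an $M$-model $E$. It is also an $M$-model of $\T\cup\facts(E)$, so $\facts(E)$ is consistent by soundness. Hence $\facts(E)=\A$. (Weak ABox-faithfulness of $E$ would give the same conclusion.) So $\facts(E)$ takes at least $2^{\cost_\T(n)}$ values, which gives the bound on $b$. A method attains it by storing the index of a maximal consistent superset of its input, and any index if there is none.

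For the second claim, $N\ge p$ polynomials of degree at most $\delta$ in $p$ variables have at most $(8e\delta N/p)^p$ sign vectors in $\{-,0,+\}^N$ \citep{Warren,GJ}. If $N<p$, there are at most $3^p$. In both cases $2^{\cost_\T(n)}\le(8e\delta N)^p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}]
We have $\cost_\T(n)\le|\Fn|=O(n^2)$. For some $m=\Omega(n)$, all the ABoxes $\G[\mu]$ can be written with individuals among $a_1,\dots,a_n$ that do not occur in $\T$. If $\mu(i,j)\ne\mu'(i,j)$, then $\G[\mu]\cup\G[\mu']$ contains $\G^{i,j}$, because $\Rc_0\cap\Rc_1=\emptyset$. This union is inconsistent. So the $2^{m^2}$ ABoxes $\G[\mu]$ extend to distinct maximal consistent sets.
\end{proof}

\section{Proofs for Section~\ref{sec:dich}}

\subsection{Proofs of Theorems~\ref{thm:rules} and~\ref{thm:faithful}}

Let $\T$ be a set of rules, and let $k\ge1$ bound the number of atoms and the number of variables of each body. We view interpretations as sets of atoms, including $\top(u)$ for every element $u$. We use two standard facts.
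\begin{itemize}
\item The \emph{pullback} of an interpretation along a surjection onto its domain makes an atom true iff its image is true. This preserves the truth of all equality-free formulas.
\item The guarded negation fragment (GNFO) builds formulas from atoms by $\wedge$, $\vee$, $\exists$, negation of sentences, and $\alpha\wedge\neg\varphi$, where the atom $\alpha$ contains all free variables of $\varphi$. Its satisfiability problem is decidable, and its satisfiable sentences have finite models \citep{GNFO}. Rules and their negations are expressible in GNFO.
\end{itemize}

The \emph{type} of an element, or of a pair, is the set of equality-free conjunctive queries with at most $k$ quantified variables that it satisfies. The queries use the predicates of $\T$ and $\Sigma$. They need not be connected or mention their free variables. There are finitely many types.

The \emph{profile} of a model $\I$ of $\T$ is $\pi=(\Theta,\Lambda)$. Here $\Theta$ is the set of types of its elements, and $\Lambda$ is the set of triples $(t,r,t')$ such that $r\in\Sigma$ and some $(u,v)\in r^\I$ has $u$ of type $t$ and $v$ of type $t'$. For a set $W$ of indices, the \emph{saturation} $\U_\pi(W)$ has the individuals $\Theta\times W$. For $p=(t,i)$ and $p'=(t',j)$, it contains
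\[
A(p)\ \text{ if } A(x)\in t,\qquad r(p,p)\ \text{ if } r(x,x)\in t,\qquad r(p,p')\ \text{ if } p\ne p'\text{ and }(t,r,t')\in\Lambda,
\]
where $A,r\in\Sigma$. The definition gives the following at once.

\begin{lemma}\label{lem:sat}
If $\A\subseteq\Fn$ holds in a model of $\T$ with profile $\pi$, in which $a_i$ has type $t_i$, then $a_i\mapsto(t_i,i)$ is an injective homomorphism from $\A$ to $\U_\pi(\NN)$.
\end{lemma}

We shall build models by gluing, and check them as follows.

\begin{lemma}\label{lem:patch}
Let $\Nc$ be a union of models of $\T$, called \emph{pieces}. Suppose that for each piece $P$, and each set $D\subseteq\Nc$ of at most $k$ atoms on at most $k$ elements, some homomorphism $D\to P$ fixes the elements of $P$ that occur in $D$. Then $\Nc\models\T$.
\end{lemma}
\begin{proof}
Let $D$ be the image of a match of a rule body, and let $P$ be a piece that contains the image of the guard. The homomorphism gives a match in $P$ with the same values on the guard. The head holds for these values in $P$, hence in $\Nc$.
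\end{proof}

\subsubsection*{Inconsistent saturations give gadgets}

An \emph{edge} of an ABox is a fact $r(a,b)$ with $a\ne b$. The edges form a directed multigraph. Walks and cycles may traverse edges in either direction, and two edges with the same endpoints form a cycle of length two. An ABox \emph{over} $\G$ is an ABox $\Hc$ with a homomorphism $h\colon\Hc\to\G$ that sends edges to edges.

Fix a finite $\G\subseteq\U_\pi(\NN)$ and consider the free group generated by its edges. In an ABox $\Hc$ over $\G$, the \emph{word} of a walk is the product of the $h(e)^{\pm1}$ along the walk, with the sign given by the direction of traversal. A closed walk is \emph{essential} if its word is not the identity. This does not depend on its starting point or direction. Let $\gamma(\Hc)$ be the least length of an essential closed walk, or $\infty$ if there is none.

A shortest essential closed walk is a cycle. Indeed, a walk that repeats a vertex splits into two shorter closed walks, one of which is essential, and going back and forth along one edge is not essential.

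\begin{lemma}\label{lem:unwind}
Every ABox $\Hc$ over $\G$ with $\gamma(\Hc)>k+1$ is consistent.
\end{lemma}
\begin{proof}
Let $\I$ be a model with profile $\pi$. For each individual $p=(t,i)$ of $\G$, choose an element $u_p$ of type $t$. For each edge $\varepsilon=r((t,i),(t',j))$ of $\G$, choose $(u_\varepsilon,v_\varepsilon)\in r^\I$ with types $t$ and $t'$. After doubling all elements of $\I$ by a pullback, we may take $u_\varepsilon\ne v_\varepsilon$.

Let $\Nc_\Hc$ be the union of the following copies of $\I$, which are disjoint except for the stated identifications. Each individual $a$ of $\Hc$ has a copy in which $u_{h(a)}$ is identified with $a$. Each edge $e$ from $a$ to $b$ has a copy in which $(u_{h(e)},v_{h(e)})$ is identified with $(a,b)$. This construction uses only the multigraph of $\Hc$ and the map $h$. We have $\Hc\subseteq\Nc_\Hc$, since the facts $A(a)$ and $r(a,a)$ are recorded in the types. An individual has the same type in all pieces that contain it. It remains to check the condition of Lemma~\ref{lem:patch} for given $P$ and $D$.

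\emph{Forests.} Suppose first that the multigraph is a forest. List the pieces as $P=P_1,\dots,P_s$ so that each shares at most one element with the union of its predecessors. Suppose that $D\subseteq P_1\cup\dots\cup P_i$ with $i>1$. If $P_i$ shares the individual $a$ with an earlier piece $P_j$, read $D\cap P_i$ as a query with free variable $a$. It belongs to the type of $a$, so $D\cap P_i$ maps to $P_j$ fixing $a$. If $P_i$ shares no element, map it isomorphically to $P_1$. In both cases, extend the map by the identity on the earlier pieces. It sends $D$ into $P_1\cup\dots\cup P_{i-1}$ and does not increase the number of elements. Repeating this gives the required homomorphism.

\emph{The general case.} Choose a piece for each atom of $D$. Let $\Hc_0$ be the submultigraph formed by the individuals and edges (with their endpoints) to which these pieces and $P$ belong. It has at most $k+1$ edges. So it has no essential cycle, and hence no essential closed walk. We can therefore give each of its vertices a group element $w(a)$ such that $w(b)=w(a)h(e)$ for every edge $e$ from $a$ to $b$.

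Let $\Hc_1$ be the image of $\Hc_0$ under the map that sends a vertex $a$ to $(w(a),h(a))$ and an edge $e$ starting at $a$ to $(w(a),h(e))$. The second components make $\Hc_1$ a multigraph over $\G$. The first components map $\Hc_1$ to the Cayley graph of the free group, injectively on edges. That graph is a tree, so $\Hc_1$ is a forest.

The map $\Hc_0\to\Hc_1$ induces a homomorphism $\Nc_{\Hc_0}\to\Nc_{\Hc_1}$ that sends $P$ isomorphically to a piece $P'$. By the forest case, the image of $D$ maps to $P'$ by a homomorphism fixing the elements of $P'$. Composing with the inverse isomorphism $P'\to P$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:gadget}
If some finite $\G\subseteq\U_\pi(\NN)$ is inconsistent, then $\T$ has a gadget.
\end{lemma}
\begin{proof}
There are inconsistent ABoxes over $\G$, such as $\G$ itself, and they all have $\gamma\le k+1$ by Lemma~\ref{lem:unwind}. Choose one, $\Hc$, for which $g=\gamma(\Hc)$ is largest. Let $C_1,\dots,C_s$ be its essential cycles of length $g$. In an ABox over $\Hc$, a \emph{lift} of $C_\ell$ is a cycle that is mapped isomorphically onto $C_\ell$.

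An ABox over $\Hc$ is also over $\G$. An essential closed walk of length at most $g$ in it maps to an essential closed walk of the same length in $\Hc$. The image is then one of the $C_\ell$, and the walk is a lift. So an ABox over $\Hc$ without any lifts has $\gamma>g$, and is consistent by the choice of $\Hc$.

Let $\ell\le s$ be the largest index for which some inconsistent ABox $\G'$ over $\Hc$ has no lift of any of $C_1,\dots,C_{\ell-1}$. It exists because $\Hc$ itself qualifies for $\ell=1$. By maximality, or by the previous paragraph if $\ell=s$,
\begin{equation}\label{eq:step}
\text{every ABox over $\Hc$ with no lift of any of $C_1,\dots,C_\ell$ is consistent.}
\end{equation}

Pick a vertex $v$ of $C_\ell$, and let $e_0,e_1$ be the two edges of $C_\ell$ at $v$. Let $X$ be the set of individuals of $\G'$ mapped to $v$, and $Y$ the set of the others. Let $\Rc_0$ and $\Rc_1$ be the sets of edges of $\G'$ mapped to $e_0$ and $e_1$. They are disjoint and run between $X$ and $Y$.

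Erasing subscripts makes each $\G'[\mu]$ an ABox over $\G'$, hence over $\Hc$. A lift in $\G'[\mu]$ projects to a lift of the same cycle in $\G'$, so $\G'[\mu]$ has no lift of $C_1,\dots,C_{\ell-1}$. Suppose that it has a lift of $C_\ell$. Exactly one vertex of this lift lies in a copy of $X$, say the $i$th. The other vertices form a path. No edge joins different copies of $Y$, so they all lie in one copy, say the $j$th. Then $\G'[\mu]$ contains an edge of $\Rc_0^{i,j}$ and an edge of $\Rc_1^{i,j}$, contrary to its definition. By~\eqref{eq:step}, $\G'[\mu]$ is consistent. So $(\G',X,Y,\Rc_0,\Rc_1)$ is a gadget.
\end{proof}

\subsubsection*{Consistent saturations give fixed models}

We number the types by natural numbers $\#t$.

\begin{lemma}\label{lem:model}
If all finite subsets of $\U_\pi(\NN)$ are consistent, then some scheme of dimension $3$ is a model of $\T$ and satisfies $\U_\pi(\RR)$ when $(t,i)$ is placed at $(\#t,i,i)$.
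\end{lemma}
\begin{proof}
By compactness, $\T\cup\U_\pi(\NN)$ has a model $\J$. Colour each pair of numbers $i<j$ by the list of the types in $\J$ of $(t,i)$, $((t,i),(t',i))$ and $((t,i),(t',j))$, for all $t,t'\in\Theta$. By Ramsey's theorem, there is an infinite monochromatic set $W\subseteq\NN$.

An \emph{anchor} is an individual $(t,i)$ of $\U_\pi(\RR)$, or a pair $((t,i),(t',j))$ of distinct individuals with an edge from the first to the second. Its \emph{shape} is $t$ in the first case. In the second case it consists of $t$, $t'$ and the sign of $i-j$. There are finitely many shapes. All anchors of shape $\sigma$ with indices in $W$ have the same type $\tau_\sigma$ in $\J$.

The statement that $\T$ holds and some tuple has type $\tau_\sigma$ is expressible in GNFO, since $\top(x)$ or the edge guards the negated queries. So it has a finite model $P_\sigma$. We fix a tuple of type $\tau_\sigma$ in $P_\sigma$, whose entries are distinct after a pullback. Let $\Nc$ be the union of one copy of $P_\sigma$ for each anchor of each shape $\sigma$, in which the fixed tuple is identified with the anchor. The copies are otherwise disjoint. Then $\U_\pi(\RR)\subseteq\Nc$.

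Let $P$ and $D$ be as in Lemma~\ref{lem:patch}, and put $D'=D\setminus P$. Assign each atom of $D'$ to a piece that contains it. The anchors of these pieces and of $P$ use finitely many indices. A strictly increasing map from these indices to $W$ induces a map $\varphi$ from the individuals concerned to $\J$. It sends each anchor of shape $\sigma$ to a tuple of type $\tau_\sigma$.

The atoms assigned to one piece form a query in the type of its anchor. So they map to $\J$ by a homomorphism that agrees with $\varphi$ on that anchor. Pieces overlap only in anchors, so these maps combine into a homomorphism $D'\to\J$ that agrees with $\varphi$. Now read $D'$ as a query whose free variables are the anchor of $P$. It holds in $\J$ at the image of that anchor, hence in $P$ at the anchor itself. No other element of $P$ occurs in $D'$. So the resulting map $D'\to P$ extends by the identity to $D$. By Lemma~\ref{lem:patch}, $\Nc\models\T$.

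It remains to choose coordinates. Give a fresh number $\#(\sigma,u)$ to each element $u$ of $P_\sigma$ outside the fixed tuple. Place $(t,i)$ at $(\#t,i,i)$. Place the copy of $u$ whose anchor has indices $i,j$ at $(\#(\sigma,u),i,j)$, with $j=i$ for a single individual. This map is injective. Its image and all relations of $\Nc$ are finite unions of rational affine images of the sets $\{i<j\}$, $\{i=j\}$ and $\{i>j\}$, so they are semilinear. Finally, send all remaining points of $\RR^3$ to one element with rational coordinates, and take the pullback.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
Assume (1). By Lemma~\ref{lem:gadget}, all finite subsets of all saturations $\U_\pi(\NN)$ are consistent. There are finitely many profiles, so Lemmas~\ref{lem:sat} and~\ref{lem:model} give (3). By Lemma~\ref{lem:sat}, each maximal consistent subset of $\Fn$ is contained in the preimage of some $\U_\pi(\NN)$ under a map $a_i\mapsto(t_i,i)$. This preimage is consistent, so the two are equal. There are $2^{O(n)}$ such preimages, which gives (2).

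Clearly (3) implies (4). Under (4), each maximal consistent subset of $\Fn$ equals $\facts(\Sc,\eta)$ for one of the fixed models $\Sc$. For each $\Sc$, this set is determined by the signs of $O(n^2)$ affine functions of $O(n)$ coordinates. The bound on sign vectors used for Proposition~\ref{prop:cost} gives $\cost_\T(n)=O(n\log n)$. So each of (2) and (4) implies (1) by Proposition~\ref{prop:gadget}, which also gives the quadratic cost when (1) fails.

Having a given profile is expressible in GNFO, so the profiles of the models of $\T$ can be computed. We run two searches in parallel. The first looks for an inconsistent finite subset of some $\U_\pi(\NN)$. The second looks, for every $\pi$, for a scheme as in Lemma~\ref{lem:model}. Candidates for the first are checked in GNFO. Candidates for the second are checked in the decidable theory of the ordered field of reals. By Lemma~\ref{lem:model}, exactly one search succeeds. The first shows that there is a gadget, and the second returns fixed models.
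\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:faithful}]
Take the model $\Nc$ from the proof of Lemma~\ref{lem:model} for each profile, with any additional predicates of $\Lc$ empty. For each $\alpha\in\Lc$ not entailed by $\T$, take a finite model of $\T\cup\{\neg\alpha\}$. The disjoint union of all these models satisfies $\T$, because a match of a connected body lies in one of them. It violates each such $\alpha$, because an extension of a match of its body to a head disjunct stays in the same model. Give the different models distinct first coordinates, and take the pullback to $\RR^3$ as before. This is $\Sc$.

By Lemma~\ref{lem:sat}, each consistent ABox holds under a placement $a_i\mapsto(c_i,i,i)$ with the $c_i$ from a fixed finite set. The method finds one by exhaustive search, and uses the classical semantics. Its models are classical models of the KB, which gives soundness, KB-entailment and weak KB-faithfulness. The members of $\Lc$ that they satisfy are entailed by $\T$, which gives strong TBox-faithfulness.
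\end{proof}

\subsection{Proof of Theorem~\ref{thm:sroiq}}

\paragraph{Normal form.} The standard normalization of \SROIQ{} and the elimination of the universal role and of role compositions \citep{HKS,Kazakov} compute an ontology whose axioms have the forms
\begin{gather*}
A_1\sqcap\dots\sqcap A_i\sqsubseteq B_1\sqcup\dots\sqcup B_j,\qquad A\equiv\{o\},\qquad A\equiv\exists R.\mathsf{Self},\\
A\sqsubseteq\forall R.B,\qquad A\sqsubseteq{\ge}k\,R.B,\qquad A\sqsubseteq{\le}k\,R.B,\qquad R\sqsubseteq S,\qquad R\sqsubseteq\neg S,
\end{gather*}
with concept names $A,B,A_i,B_j$ and possibly inverse roles $R,S$. A model of either ontology becomes a model of the other by reinterpreting only fresh symbols and non-simple roles. Axioms of the last form arise only from disjointness and asymmetry axioms.

Before applying this, we let the data use a fresh subrole of each role name of $\Sigma$ in its place. This preserves consistency and makes the $\Sigma$-roles simple. The transformation then preserves the consistent ABoxes, so we may assume that $\T$ is in this form.

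\paragraph{Free roles.} A \emph{type} is now a set of concept names of $\T$ and $\Sigma$, and the type of an element is the set of those it belongs to. For a set $\Gamma$ of roles, let $\up\Gamma$ be its closure under the role inclusions of $\T$ and their inverses. We say that $\Gamma$ \emph{clashes} if $\up\Gamma$ contains roles $R,S$ such that $R\sqsubseteq\neg S$ or $R^-\sqsubseteq\neg S^-$ is in $\T$. A set that clashes has a subset of size at most two that clashes.

A role $S$ is \emph{harmless} from $t$ to $t'$ if, for all $A\in t$, every axiom $A\sqsubseteq\forall S.B$ has $B\in t'$ and every axiom $A\sqsubseteq{\le}k\,S.B$ has $B\notin t'$. A role $R$ is \emph{free} for $(t,t')$ if $\{R\}$ does not clash and, for every $S\in\up\{R\}$, the role $S$ is harmless from $t$ to $t'$ and $S^-$ is harmless from $t'$ to $t$. Let $\Gamma(t,t')$ be the set of $\Sigma$-roles that are free for $(t,t')$. Its inverses form $\Gamma(t',t)$. The pair $(t,t')$ is \emph{critical} if $\Gamma(t,t')$ clashes.

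In a model of $\T$, let each element $x$ \emph{mark} some elements. For each axiom $A\sqsubseteq{\ge}k\,R.B$ that applies to $x$, it marks $k$ witnesses. For each axiom $A\sqsubseteq{\le}k\,R.B$ that applies to $x$, it marks all its $R$-successors in $B$. So $x$ marks at most $c$ elements, where $c$ depends only on $\T$. Two distinct elements form a \emph{loose pair} if neither marks the other. The \emph{link} of $(x,y)$ is the set of roles that hold from $x$ to $y$. It determines the link of $(y,x)$.

\begin{lemma}\label{lem:loose}
Every role in the link of a loose pair is free for the types of the pair. If, for any collection of loose pairs, each link is replaced by $\up\Gamma$ for a non-clashing set $\Gamma$ of roles free for the types of that pair, the result is a model of $\T$.
\end{lemma}
\begin{proof}
A link is closed under role inclusions, does not clash and respects the universal restrictions. If an at-most restriction counted the pair, one element would mark the other. This proves the first claim. The replacement leaves types, nominals, loops and marked witnesses unchanged. The new links satisfy the role axioms and the universal restrictions, and no at-most restriction counts them.
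\end{proof}

The dividing condition is the following.
\begin{quote}
$(*)$ For some critical pair $(t,t')$, some model of $\T$ has infinitely many elements of type $t$ and infinitely many of type $t'$.
\end{quote}

\paragraph{If $(*)$ holds, there is a basic gadget.} Choose $R,S\in\Gamma(t,t')$ such that $\{R,S\}$ clashes. Then $R\ne S$, and $\{R(a,b),S(a,b)\}$ is inconsistent. Given $m$, fix $K=4m^2(c+1)$ elements of type $t$ and $K$ elements of type $t'$. Draw $x_1,\dots,x_m$ from the first set and $y_1,\dots,y_m$ from the second, uniformly and independently. A given draw equals or is marked by another given draw with probability at most $(c+1)/K$. There are fewer than $4m^2$ ordered pairs of draws, so in some outcome all pairs are loose. By Lemma~\ref{lem:loose}, each $(x_i,y_j)$ can independently be given the link $\up\{R\}$ or $\up\{S\}$. So all the ABoxes $\G[\mu]$ are consistent.

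\paragraph{If $(*)$ fails, $\T$ has constant dimension.} By compactness, there is a number $K$ such that no model has at least $K$ elements of both types of a critical pair. Let $\A\subseteq\Fn$, and let $\I$ be a model of $\T\cup\A$ that interprets $a_1,\dots,a_n$. Call an element \emph{rare} if fewer than $K$ elements have its type. Give every loose pair of non-rare elements, of types $t$ and $t'$, the link $\up\Gamma(t,t')$. These pairs of types are not critical. By Lemma~\ref{lem:loose}, the result $\I'$ is a model of $\T$ and no $\Sigma$-role has been removed from a link. So $\I'\models\A$.

For each element $x$, list as $y_1,\dots,y_L$ the element $x$ itself, the elements it marks and all rare elements. By allowing repetitions, we can take $L$ to depend only on $\T$ and $\Sigma$. Let $\id(y)$ be the least $i\le n$ with $a_i^\I=y$, or $0$ if there is none. For an individual $a$ with $x=a^\I$, put
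\[
\eta(a)=\bigl(\mathit{tag},\ \id(x),\ \id(y_1),\dots,\id(y_L)\bigr).
\]
Here $\mathit{tag}$ is a number from a fixed finite set. It encodes the type of $x$ and the links of $(x,y_1),\dots,(x,y_L)$ in $\I'$.

The region of a concept name consists of the vectors whose tag has this name in its type. The region of a role name $r$ is defined by the following test on two vectors, whose second coordinates we call their identifiers.
\begin{enumerate}
\item If the identifier of the second vector occurs in the list of the first, take its first occurrence and test whether the link stored there contains $r$.
\item Otherwise, if the identifier of the first vector occurs in the list of the second, test in the same way for $r^-$.
\item Otherwise, test whether $r\in\up\Gamma(t,t')$, where $t,t'$ are the types in the two tags.
\end{enumerate}
Vectors without a valid tag fail the test. These regions are semilinear and independent of $n$, $\A$ and $\I$. Two individuals reach the third case only if they denote a loose pair of non-rare elements. So the embedding satisfies exactly the facts of $\Fn$ that hold in $\I'$. They form a consistent superset of $\A$.

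\paragraph{The equivalences and decidability.} The two cases show that (2) implies (3). Under (3), each maximal consistent subset of $\Fn$ is the set of facts of one of $2^{O(n\log n)}$ placements, which gives (4). By Proposition~\ref{prop:gadget}, (4) implies (1), and the cost is quadratic if (1) fails. Trivially (1) implies (2). So all four statements are equivalent to the failure of $(*)$. Without disjointness axioms, no pair is critical and $(*)$ fails.

To decide $(*)$, go through the critical pairs. For each of the two types, let $C$ be the conjunction of concept names and negated concept names that describes it. Add the axioms
\[
\{o\}\sqsubseteq Q\sqcap\forall f^-.\bot,\qquad Q\sqsubseteq C\sqcap\exists f.Q,\qquad\top\sqsubseteq{\le}1\,f^-.\top
\]
with fresh $o$, $Q$ and $f$. A model can be expanded to satisfy them iff $C$ is infinite in it. Satisfiability in \SROIQ{} is decidable \citep{HKS}, so $(*)$ is decidable. \qed

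\subsection{Proof of Theorem~\ref{thm:between}}

The construction uses a join whose largest possible size has a fractional exponent, as in \citet{AGM}. Write $\rho=p/q$. For $i\in\mathbb{Z}_p$, let $J_i=\{i,\dots,i+q-1\}\subseteq\mathbb{Z}_p$. Each element of $\mathbb{Z}_p$ lies in $q$ of these sets, and $J_0\cup J_q=\mathbb{Z}_p$ because $p<2q$. We use roles $r,s$ and functional roles $f_\ell$ for $\ell\in\mathbb{Z}_p$. Put $\varphi_i(x,\bar z)=\bigwedge_{\ell\in J_i}f_\ell(x,z_\ell)$. The constraint is
\[
\bigwedge_{i\in\mathbb{Z}_p}\varphi_i(x_i,\bar z)\ \wedge\ \varphi_0(y,\bar z)\wedge\varphi_q(y',\bar z)\ \wedge\ r(x_0,x_q)\wedge s(y,y')\ \to\ \bot.
\]
In an interpretation with functional $f_\ell$, let $Z$ be the set of tuples $\bar z$ such that $\exists x\,\varphi_i(x,\bar z)$ holds for every $i$. A pair $(x,y)$ \emph{spells} $\bar z\in Z$ if $\varphi_0(x,\bar z)$ and $\varphi_q(y,\bar z)$ hold. Each pair spells at most one tuple. The constraint says that no tuple is spelled both by a pair in $r$ and by a pair in $s$.

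\emph{Upper bound.} The ontology is universal, so every consistent $\A\subseteq\Fn$ has a model whose domain is a subset of $\{1,\dots,n\}$. By functionality, the projection of $Z$ to each $J_i$ has at most $n$ tuples. Shearer's inequality \citep{Shearer} says that if every coordinate lies in $q$ of the sets $J_i$, then $|Z|^q$ is at most the product of the sizes of the projections. So $|Z|\le n^\rho$.

Enlarge $r$ and $s$ as follows. For each $\bar z\in Z$, put all pairs that spell it into $r$ if one of them is already in $r$, and into $s$ otherwise. Put all other pairs into both roles. The result is a model of $\T\cup\A$. It is determined by its domain, the interpretation of the individuals and of the $f_\ell$, and $|Z|$ further bits. Every maximal consistent subset of $\Fn$ is the set of facts of such a model. So $\cost_\T(n)\le n^\rho+O(n\log n)$.

\emph{Lower bound.} Let $[m]=\{1,\dots,m\}$. Take as individuals the elements of $[m]$ and of the sets $[m]^{J_i}$. There are $m+pm^q$ of them, so we can choose $m=\Theta(n^{1/q})$. Assert $f_\ell(w,w_\ell)$ for all $w\in[m]^{J_i}$ and $\ell\in J_i$. For each $\bar z\in[m]^p$, assert exactly one of $r$ and $s$ on the pair $(\bar z|_{J_0},\bar z|_{J_q})$, which spells $\bar z$. Each of these $2^{m^p}$ ABoxes, read as an interpretation, is a model of $\T$. The union of any two violates the constraint. So $\cost_\T(n)\ge m^p=\Omega(n^\rho)$. \qed

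\end{document}
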